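# Exact facet conditions and circuit inequalities for the multi-trip location arc routing polytope

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing problem; Multi-trip; Polyhedral study; Circuit polytope; $P$-median polytope

**Abstract.** In the Min Max Multi-Trip drone Location Arc Routing Problem, trucks carry drones to at most $P$ launching points, from which the drones inspect a set of lines. Corberán, Plana and Sanchis (2025) gave sufficient conditions for several inequalities to induce facets of the polytope of the discretized problem without range limit. We study the same polytope under the same hypotheses: at least two trucks, at least two flights per drone, and a 3-edge connected graph of non-required edges. We identify all the facets that involve a single flight, and all those that involve only service and location variables, with facets of two smaller polyhedra. We also lift every facet of the $K$-vehicles rural postman polytope. We then embed the connectivity and $p$-connectivity inequalities in a much larger class, the circuit inequalities, and give a necessary and sufficient facet condition for two kinds of configurations. On complete graphs with at least five vertices, every tree on the sets of a $p$-connectivity configuration gives a facet, and the known inequalities are the stars. The published facet result for parity inequalities fails for odd sets of three or more edges, and we correct it. Finally, for the total cost without range limit, one of the new families reduces the integrality gap from unbounded to at most 2.

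## 1. Introduction

Power lines, pipelines and roads can be inspected by drones, which need not follow the network between two inspected segments. The resulting arc routing problems were introduced by Campbell et al. (2018). Once the lines are discretized, they are posed on graphs whose non-required edges form a complete graph.

Polyhedral work on these problems uses binary variables for the first and second traversals of an edge, as Corberán et al. (2013) did for the Maximum Benefit Chinese Postman Problem. The $p$-connectivity inequalities come from that paper. Corberán et al. (2024) studied such a formulation for the Rural Postman Problem, and Campbell et al. (2022) for its version with $K$ vehicles ($K$-RPP). Location arc routing problems with ground vehicles were solved exactly by Fernández et al. (2019).

The work closest to ours is Corberán et al. (2025), which introduced the Min Max Multi-Trip drone Location Arc Routing Problem. At most $P$ launching points are opened, a drone makes up to $K$ flights from each of them, and the makespan is minimized. The authors drop the range limit and obtain a polytope MT-LARP($G$). They prove that it is full-dimensional and, one family at a time, give conditions under which bounds and covering, connectivity, parity and $p$-connectivity inequalities induce facets. We know of no later study of this polytope.

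Our approach is to import whole families of facets from other polyhedra. Letchford (1999) used this idea to obtain inequalities for general routing from the graphical travelling salesman problem, and Hamacher et al. (2004) used it to pass from facility location to hub location. One of our sources is the circuit polytope of Bauer (1997).

We assume throughout that $K\ge2$, $P\ge2$ and that the graph of non-required edges is 3-edge connected. Our contributions for MT-LARP($G$) are these.

- The facets involving one flight correspond exactly to the facets of the polytope of one tour. Every other facet involves all or none of the flights of each launching point (Theorem 1).
- Every $K$-RPP facet lifts by an explicit formula. Suitably normalized facets, one for each launching point, add up to a facet whenever their sum is valid (Theorem 2).
- Apart from bounds, the facets in the service and location variables are exactly those inherited from the dominant of the $P$-median polytope (Theorem 3).
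- In terms of the facets of one tour, we describe completely the relaxations that keep one covering constraint (Theorem 4). Every facet found by Corberán et al. (2025) is valid for one of these relaxations.
- We introduce the circuit inequalities. We characterize those that induce facets when the sets of the partition are 3-edge connected or single vertices, and also for uniform weights on complete graphs with at least five vertices (Theorem 5). On such graphs, a configuration with $p+1$ sets gives $(p+1)^{p-1}$ explicit facets, of which at most $p+1$ are $p$-connectivity inequalities (Corollary 2).
- Contrary to Proposition 12 of Corberán et al. (2025), a parity inequality with $|F|\ge3$ never induces a facet. We give the right inequality and, on complete graphs with at least five vertices, its exact facet condition (Proposition 1).
- For the total cost, the previously known facets leave an unbounded integrality gap. One new family, separable in linear time, brings it down to at most 2 (Theorem 6).

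Section 2 defines the polytope and proves the structural results. Section 3 treats the parity and circuit inequalities, Section 4 the linear relaxation, and Section 5 concludes.

## 2. The Multi-Trip Location Arc Routing Problem

Let $G=(V,E)$ be a loopless undirected graph with required edges $E_R\neq\emptyset$ and non-required edges $E_{NR}$. Each $e\in E_R$ has a parallel edge $e'\in E_{NR}$. Non-required edges have costs $c_e>0$, and required edges have service costs $c^s_e\ge c_{e'}$. There is a set $\mathcal D\subseteq V$ of $D$ launching points, and opening $d\in\mathcal D$ costs $2c_{0d}\ge0$.

We always assume that $D\ge P\ge2$, that $K\ge2$, and that $(V,E_{NR})$ is 3-edge connected. We call $G$ a *drone graph* if $(V,E_{NR})$ is a complete simple graph and $|V|\ge5$.

The symbols $\delta(S)$, $E(S)$ and $(S:S')$ have their usual meaning, and a subscript $R$ or $NR$ restricts them to required or non-required edges. For a vector $v$ we write $v(F)=\sum_{e\in F}v_e$. A set $S\subseteq V$ is *solid* if $|S|=1$ or $(S,E_{NR}(S))$ is 3-edge connected. In a drone graph, only sets of two or three vertices fail to be solid. A *circuit* is the edge set of a simple cycle, and two parallel edges form a circuit.

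### 2.1. A formulation

Let $w=(x,y)\in\{0,1\}^E\times\{0,1\}^{E_{NR}}$ with $y_e\le x_e$, and put $y_e=0$ for $e\in E_R$. Take $x_e+y_e$ copies of each edge $e$. We call $w$ a *tour from $d$* if $w=0$, or if these copies form a connected multigraph that contains $d$ and has even degrees. Let $T_d$ be the set of tours from $d$. We write
$$q_e=x_e-y_e,$$
so that $q_e=1$ means that $e$ is traversed exactly once.

Let $w^{dk}$ be flight $k$ from point $d$, and let $z^d$ indicate that $d$ is open. The model of Corberán et al. (2025) minimizes $t$ subject to a range limit on each flight and

$$C_d(w,z):=\sum_{k=1}^K\Big(\sum_{e\in E_R}c^s_ex^{dk}_e+\sum_{e\in E_{NR}}c_e(x^{dk}_e+y^{dk}_e)\Big)+2c_{0d}z^d\le t\qquad\forall d,\tag{1}$$

$$w^{dk}\in T_d,\quad\text{and } w^{dk}=0\text{ if }z^d=0\qquad\forall d,k,\tag{2}$$

$$\sum_{d\in\mathcal D}\sum_{k=1}^Kx^{dk}_e\ge1\qquad\forall e\in E_R,\tag{3}$$

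$$z(\mathcal D)\le P,\qquad z\in\{0,1\}^{\mathcal D}.\tag{4}$$

A *solution* is a vector $(w,z)$ satisfying (2)–(4), and MT-LARP($G$) is the convex hull of the solutions. Every solution satisfies the *connectivity inequalities*

$$(x^{dk}+y^{dk})(\delta(S))\ge2x^{dk}_f\qquad\forall S\subseteq V\setminus\{d\},\ f\in E(S).\tag{5}$$

### 2.2. Polyhedral study

We use two standard facts about a full-dimensional polyhedron and a nontrivial valid inequality that is tight somewhere. First, the inequality induces a facet if and only if every linear function that is constant on its tight points is a multiple of its linear part. Second, if it induces a facet, then every nontrivial valid inequality that is tight on that facet is a positive multiple of it.

A linear function of one tour is written $\ell(w)=\sum a_ex_e+\sum b_ey_e$. A linear function of a solution is written $\ell=\sum_{d,k}\ell^{dk}(w^{dk})+\sum_d\gamma_dz^d$.

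#### 2.2.1. Tours and the $K$-RPP

Let $Q_d=\operatorname{conv}T_d$. Let $K$-RPP$_d$ be the convex hull of the tuples $w^d=(w^{d1},\dots,w^{dK})\in T_d^K$ that jointly traverse $E_R$.

An edge set $J$ is *even* if all its degrees are even. Its *saturated tour* $w(J)$ traverses $J$ once and every other non-required edge twice, and it belongs to every $T_d$. For each $R\subseteq E_R$ there is a saturated tour that services exactly $R$: take for $J$ the symmetric difference of the circuits $\{e,e'\}$, $e\in R$.

If a tour traverses all the edges of an even set $C\subseteq E_{NR}$, then replacing $y_e$ by $1-y_e$ on $C$ gives another tour. We call this *switching* $C$.

**Lemma 1.** *Let $S$ be solid and let $w\in T_d$ traverse every edge of $E_{NR}(S)$. Consider the tours that differ from $w$ only on $E_{NR}(S)$, possibly with the restriction that one given edge $f$ remains traversed. If $\ell$ is constant on them, then $b_g=0$ for all $g\in E_{NR}(S)$, and $a_g=0$ for all such $g\neq f$.*

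**Proof.** By 3-edge connectivity there are circuits $C_1,C_2\subseteq E_{NR}(S)$ with $C_1\cap C_2=\{g\}$. Put $\beta_e=(1-2y_e)b_e$. Switching shows that $\beta(C_1)=\beta(C_2)=\beta(C_1\triangle C_2)=0$, so $2\beta_g=0$.

After switching $C_1$ if necessary, $g$ is traversed twice. If $g\ne f$, deleting both copies leaves an admissible tour. Hence $a_g+b_g=0$. ♦

All three polytopes are full-dimensional. Indeed, let $\ell$ be constant on $Q_d$. Lemma 1 with $S=V$ removes its coefficients on non-required edges, and the free choice of $R$ removes the others. For $K$-RPP$_d$, argue in the same way for each flight while another flight services $E_R$. If $\ell=\gamma_0$ on MT-LARP($G$), the solutions with only $d$ open give $\ell^{dk}=0$ and $\gamma_d=\gamma_0$. A solution with two open points then gives $\gamma_0=0$.

The same argument shows, for $e\in E_R$, that $x_e\ge0$ and $x_e\le1$ induce facets of $Q_d$. It also shows, after moving $e$ between flights, that $\sum_kx^{dk}_e\ge1$ induces a facet of $K$-RPP$_d$. The statements on $K$-RPP$_d$ are due to Campbell et al. (2022), and the dimension of MT-LARP($G$) to Corberán et al. (2025).

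#### 2.2.2. Facets from one flight

An inequality *involves* a flight if some variable of that flight has a nonzero coefficient. Multiplying a right-hand side by $z^d$, as we do next, is the usual homogenization of disjunctive programming (Balas, 1998).

**Theorem 1.** *(a) If $\alpha w\ge\mu$ induces a facet of $Q_d$, then for every $k$*

$$\alpha w^{dk}\ge\mu z^d\tag{6}$$

*induces a facet of MT-LARP($G$).*

*(b) A facet-inducing inequality that is not a multiple of an inequality (6) involves, at each launching point, either all $K$ flights or none.*

**Proof.** (a) Validity follows from (2). Let $\ell=\gamma_0$ on the tight solutions. For $d'\neq d$, all solutions with only $d'$ open are tight. Hence $\ell^{d'l}=0$ for all $l$, and $\gamma_{d'}=\gamma_0$.

Now open $d$ and $d'$, and let $d'$ service $E_R$. Flight $dk$ may be any tour of the facet, and the other flights of $d$ are arbitrary. Therefore $\ell^{dl}=0$ for $l\ne k$, and $\ell^{dk}(w)+\gamma_d=\lambda(\alpha w-\mu)$ for some $\lambda$.

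Finally, open only $d$, with flight $dk$ on the facet and another flight servicing $E_R$. This gives $\gamma_0=0$, so $\ell=\lambda(\alpha w^{dk}-\mu z^d)$.

(b) Suppose that flight $dk$ has coefficient vector $\alpha\ne0$ and that flight $dl$ is not involved. Put $\mu=\min\{\alpha w:w\in T_d\}$. In a tight solution with $d$ open, replace flight $dl$ by a tour servicing $E_R$, and flight $dk$ by a minimizer of $\alpha w$. The result is a solution, so validity implies that $\alpha w^{dk}=\mu$ already held.

Thus $\alpha w^{dk}\ge\mu z^d$ is valid and tight on the facet, and so it is the given inequality. Since $\alpha w\ge\mu$ supports $Q_d$, it is a nonnegative combination of facet-inducing inequalities of $Q_d$. The given inequality is then a nonnegative combination of inequalities (6), and hence a multiple of one of them. ♦

#### 2.2.3. Facets from the $K$-RPP

Let $\alpha w^d\ge\nu$ induce a facet of $K$-RPP$_d$, and let $\mu\le\nu$ be the minimum of $\alpha w^d$ over $T_d^K$. If $\mu<\nu$, we call
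$$g_d(w^d,z^d)=\frac{\alpha w^d-\mu z^d}{\nu-\mu}$$
a *covering function* at $d$. We also regard $g_d=z^d$ as a covering function. Covering functions are nonnegative on solutions and vanish when $d$ is closed.

**Theorem 2.** *(a) Choose a covering function $g_d$ at each $d\in\mathcal D$. If*

$$\sum_{d\in\mathcal D}g_d\ge1\tag{7}$$

*is valid for MT-LARP($G$), then it induces a facet.*

*(b) For every facet-inducing inequality $\alpha w^d\ge\nu$ of $K$-RPP$_d$, the inequality*

$$\alpha w^d\ge\mu z^d+(\nu-\mu)\big(1-z(\mathcal D\setminus\{d\})\big)\tag{8}$$

*induces a facet of MT-LARP($G$).*

**Proof.** (a) Let $\ell=\gamma_0$ on the tight solutions, and put $\ell^d=\sum_k\ell^{dk}$. It suffices to show that $\ell^d+\gamma_dz^d=\gamma_0g_d$ for every $d$.

If $g_d=z^d$, all solutions with only $d$ open are tight, so $\ell^d=0$ and $\gamma_d=\gamma_0$. Otherwise, the tight solutions with only $d$ open span a facet of $K$-RPP$_d$. Hence $\ell^d(w^d)+\gamma_d-\gamma_0=\lambda(g_d(w^d,1)-1)$ identically for some $\lambda$. Equivalently,
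$$\ell^d+\gamma_dz^d=\lambda g_d+(\gamma_0-\lambda)z^d.$$
Take a tight solution in which only some $d'\ne d$ is open. Open $d$ as well, with flights attaining $\mu$. The new solution is tight, and $\ell$ has changed by $\gamma_0-\lambda$. Thus $\lambda=\gamma_0$.

(b) If $\mu<\nu$, then (8) is (7) with $g_{d'}=z^{d'}$ for all $d'\ne d$. It is valid because either some such $d'$ is open or $w^d\in K$-RPP$_d$.

If $\mu=\nu$, then $\alpha w^d\ge\nu$ supports $Q_d^K$. It is therefore a nonnegative combination of facet-inducing inequalities of $Q_d$, each applied to one flight. These are valid for $K$-RPP$_d$, so it is a multiple of one of them, and Theorem 1 applies. ♦

**Corollary 1.** *For every $e\in E_R$ and every $A\subseteq\mathcal D$, the* location-covering inequality

$$z(A)+\sum_{d\notin A}\sum_{k=1}^Kx^{dk}_e\ge1\tag{9}$$

*induces a facet of MT-LARP($G$).*

**Proof.** If no point of $A$ is open, then $e$ is serviced from a point outside $A$. So (9) is valid, and it has the form (7). ♦

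The case $A=\emptyset$ is (3). A vector satisfies (9) for all $A$ exactly when $\sum_d\min\{z^d,\sum_kx_e^{dk}\}\ge1$. The whole family can thus be separated in time $O(DK|E_R|)$.

#### 2.2.4. Facets from the $P$-median problem

An *assignment* is a pair $(u,z)$ with $z$ as in (4), $u\in\{0,1\}^{\mathcal D\times E_R}$, $u_{de}\le z^d$ and $\sum_du_{de}=1$ for all $e$. The convex hull of the assignments is the $P$-median polytope, in the version with at most $P$ open points. Its *dominant* $\Pi$ is obtained by adding the cone $\{(u,0):u\ge0\}$. Since $P\ge2$, $\Pi$ is full-dimensional.

**Theorem 3.** *Up to positive multiples, the facet-inducing inequalities of MT-LARP($G$) in which no non-required edge appears are exactly:*

*(i) $x^{dk}_e\ge0$ and $x^{dk}_e\le z^d$, for $e\in E_R$;*

*(ii) those obtained by substituting $u_{de}=\sum_kx^{dk}_e$ in a facet-inducing inequality of $\Pi$ other than $u_{de}\ge0$ and $z^d\ge0$.*

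**Proof.** The inequalities (i) induce facets by Theorem 1. The substitution maps solutions into $\Pi$, so the inequalities (ii) are valid. Conversely, an assignment can be *realized* as a solution: give each required edge to any one flight of its point, and use saturated tours at all open points.

Let $\alpha u+\beta z\ge\beta_0$ be a facet-inducing inequality of $\Pi$ as in (ii). Then $\alpha\ge0$, and the facet is generated by the tight assignments and the unit rays $(d,e)$ with $\alpha_{de}=0$. Let $\ell$ be constant on the tight solutions.

The facet does not lie in $z^d=0$, so every $d$ is open in some tight assignment. By Lemma 1, $\ell$ has zero coefficients on all non-required edges. Now fix $d$ and $e\in E_R$.

- If $\alpha_{de}=0$, realize a tight assignment with $d$ open, and let a flight $dl$ with $l\ne k$ service $e$ as well. Then $x^{dk}_e$ can take either value, so $a^{dk}_e=0$.
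- If $\alpha_{de}>0$, some tight assignment has $u_{de}=1$, because the facet does not lie in $u_{de}=0$. Its realizations show that $a^{dk}_e$ does not depend on $k$.

Hence $\ell$ comes from a function of $(u,z)$ that is constant on the tight assignments and vanishes on the tight rays. That function is a multiple of $\alpha u+\beta z$, as required.

Conversely, let $\sum\alpha^{dk}_ex^{dk}_e+\beta z\ge\beta_0$ induce a facet. If some $\alpha^{dk}_e<0$, every tight solution has $x^{dk}_e=z^d$, since a flight from an open point can always service one more edge. If $\alpha\ge0$ and some $\alpha^{dk}_e>\alpha^{dl}_e$, every tight solution has $x^{dk}_e=0$, since $e$ could be left to flight $dl$. In both cases the inequality is of type (i).

Otherwise $\alpha^{dk}_e=\alpha_{de}\ge0$ for all $k$, and $\alpha u+\beta z\ge\beta_0$ supports $\Pi$. Our inequality is then a nonnegative combination of substituted facet-inducing inequalities of $\Pi$, and so a multiple of one of them. That one is neither $u_{de}\ge0$ nor $z^d\ge0$, because these become sums of two or more inequalities (i). ♦

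**Remark 1.** Every facet of the $P$-median polytope other than $u_{de}\ge0$ gives an inequality (ii). Use the equations $\sum_du_{de}=1$, which define its affine hull, to arrange that $\min_d\alpha_{de}=0$ for each $e$. The inequality is then valid for $\Pi$ and has a tight ray for each $e$. These rays raise the dimension of its face by $|E_R|$, which makes it a facet of $\Pi$.

#### 2.2.5. One covering constraint

For $e\in E_R$, let $M_e$ be the convex hull of the vectors satisfying (2), (4) and the single constraint (3) of edge $e$.

**Theorem 4.** *$M_e$ is described by the inequalities (6), the inequalities (9) for edge $e$, the bounds $z^d\le1$, and $z(\mathcal D)\le P$. In particular, this system describes MT-LARP($G$) when $E_R=\{e\}$.*

**Proof.** The system is valid for $M_e$. Let $(w,z)$ satisfy it. We construct a random integer point of $M_e$ with mean $(w,z)$.

By (6), $z^d\ge0$ and $w^{dk}\in z^dQ_d$. By (9), there are numbers $\theta_{dk}\in[0,x^{dk}_e]$ such that $u_d=\sum_k\theta_{dk}$ satisfies $u_d\le z^d$ and $u(\mathcal D)=1$. With $v=z-u$ we have
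$$u,v\ge0,\qquad u_d+v_d\le1,\qquad u(\mathcal D)=1,\qquad v(\mathcal D)\le P-1.$$
The matrix of this system is the incidence matrix of a bipartite graph, so it defines an integral polytope. Hence there are a random set $Z\subseteq\mathcal D$ with $|Z|\le P$ and a random $d^*\in Z$ such that $\Pr(d\in Z)=z^d$ and $\Pr(d^*=d)=u_d$. Given $d^*$, choose $k^*=k$ with probability $\theta_{d^*k}/u_{d^*}$.

Write each $w^{dk}$ as a nonnegative combination of tours with total weight $z^d$. The tours servicing $e$ have total weight $x^{dk}_e\ge\theta_{dk}$. So the weights split as $\pi'+\pi''$ with $\pi',\pi''\ge0$, where $\pi'$ has total $\theta_{dk}$ and is supported on tours servicing $e$.

Open the points of $Z$. Draw flight $d^*k^*$ proportionally to its weights $\pi'$, and every other flight of an open point proportionally to its weights $\pi''$. For flight $dk$, these two events have probabilities $\theta_{dk}$ and $z^d-\theta_{dk}$, so its mean is $w^{dk}$. Edge $e$ is always serviced. ♦

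## 3. Valid inequalities for the MT-LARP

We will often use the following consequence of the existence of $T$-joins. Suppose that $(S,E_{NR}(S))$ is connected, that all its edges are traversed, and that $\delta(S)$ is crossed an even number of times. Then, whichever edges of $E_R(S)$ are serviced, the values $y_e$ on $E_{NR}(S)$ can be chosen to make all degrees in $S$ even.

### 3.1. Parity inequalities

For $F\subseteq\delta(S)$ with $|F|$ odd, the parity inequality of Corberán et al. (2025) is

$$q^{dk}(\delta(S)\setminus F)\ge q^{dk}(F)-(|F|-1).\tag{10}$$

It holds for every tour, so the following inequality is also valid:

$$q^{dk}(\delta(S)\setminus F)\ge q^{dk}(F)-(|F|-1)z^d.\tag{11}$$

We call $S$ and $V\setminus S$ the *shores*. The condition in part (c) below parallels the chord condition of Barahona and Grötschel (1986) for the cycle polytope.

**Proposition 1.** *(a) If $|F|\ge3$, then (10) does not induce a facet of MT-LARP($G$).*

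*(b) If both shores are solid, then (11) induces a facet.*

*(c) In a drone graph, (11) induces a facet if and only if neither shore consists of two vertices with no required edge between them.*

**Proof.** (a) Inequality (10) is the sum of (11) and $(|F|-1)(1-z^d)\ge0$.

(b), (c) By Theorem 1, it suffices to study on $Q_d$ the inequality
$$\Delta(S,F):=q(\delta(S)\setminus F)+|F|-q(F)\ge1.$$

Suppose that $S=\{u,v\}$ and $E(S)=\{g\}$. Put $F_u=F\cap\delta(u)$ and $F_v=F\cap\delta(v)$, with $|F_u|$ odd, say. Then $\Delta(\{u\},F_u)+\Delta(\{v\},F_v\cup\{g\})=\Delta(S,F)+1$. The inequality is thus the sum of two others, which proves necessity in (c).

For sufficiency, note that a tour is tight exactly when the edges of $\delta(S)$ that it traverses once form a set $F\triangle\{h\}$ with $h\in\delta(S)$. For each $h$ there is such a saturated tour, with any prescribed service inside the shores. Let $\ell$ be constant on the tight tours.

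Let $g=uv$ be a non-required edge inside a shore. If the shore is solid, Lemma 1 gives $a_g=b_g=0$. Otherwise we are in case (c), and $g$ lies on a circuit $C$ inside its shore. Take a vertex $r$ of the other shore, and the non-required edges $ru$ and $rv$. Choose an even set $J$ with $J\cap\delta(S)=F\triangle\{ru\}$, and put $J'=J\triangle\{ru,rv,g\}$. The saturated tours of $J$, $J\triangle C$, $J'$ and $J'\triangle C$ are tight. On $C$, the sets $J$ and $J'$ differ only in $g$, so
$$0=\ell(w(J\triangle C))-\ell(w(J))-\ell(w(J'\triangle C))+\ell(w(J'))=\pm2b_g.$$
One of these tours traverses $g$ twice, and deleting both copies gives $a_g=0$. The free choice of service then gives zero coefficients on the required edges inside the shores.

For $g\in\delta_{NR}(S)$, choose $h$ with $g\notin F\triangle\{h\}$, and delete both copies of $g$ from the saturated tour. This gives $a_g+b_g=0$. Hence $\ell=\sum_{e\in\delta(S)}a_eq_e$. Since $a(F\triangle\{h\})$ does not depend on $h$, there is a $\lambda$ with $a_h=\lambda$ outside $F$ and $a_h=-\lambda$ on $F$. ♦

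**Remark 2.** Part (a) contradicts the case $|F|\ge3$ of Proposition 12 in Corberán et al. (2025). All the solutions listed in their proof of that case have $z^1=1$, so they cannot have the stated rank. The same observation bears on their question about the max-length inequalities $x^{dk}(F)\le|F|-1$. Under the range limit these strengthen to $x^{dk}(F)\le(|F|-1)z^d$. For $|F|\ge2$, they therefore induce no facet of the range-limited polytope when that polytope is full-dimensional.

Odd cut inequalities summed over all vehicles are classical in arc routing (see Belenguer and Benavent, 1998). Theorem 2 turns them into facets that mix routing and location.

**Proposition 2.** *Let $F=\delta_R(S)$, with $|F|\ge3$ odd. Suppose that the shores satisfy the condition of Proposition 1(b), or that $G$ is a drone graph and they satisfy that of Proposition 1(c). Then, for every $A\subseteq\mathcal D$,*

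$$(|F|+1)\,z(A)+\sum_{d\notin A}\sum_{k=1}^Kq^{dk}(\delta(S))\ge|F|+1\tag{12}$$

*induces a facet of MT-LARP($G$).*

**Proof.** If $z(A)=0$, the double sum is even and at least $|F|$. So (12) is valid. By Theorem 2, it remains to show that $\sum_kq^{dk}(\delta(S))\ge|F|+1$, for which $\mu=0$, induces a facet of $K$-RPP$_d$.

Tight tuples arise by taking $F$ and one additional edge $h\in\delta(S)$, and distributing these so that each flight gets an even number of distinct edges. Let $\ell$ be constant on the tight tuples.

Fix $k$ and $f\in F$. Let another flight service $F\setminus\{f\}$ and all required edges inside the shores. Flight $k$ may then be any tour whose once-traversed cut edges are $\{f,h\}$, for any $h\in\delta_{NR}(S)$. The argument of Proposition 1, applied to these tours, shows that $\ell^{dk}=\sum_{e\in\delta(S)}a^k_eq^{dk}_e$.

For $h\in\delta_{NR}(S)$, give all of $F\cup\{h\}$ to flight $k$, and then move any two of these edges to flight $l$. The vector $a^k-a^l$ sums to zero on every pair from a set of at least four edges, so it vanishes there. Hence all $a^k$ equal one vector $a$.

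Finally, $a(F)+a_h$ has the same value for every $h\in\delta(S)$. This includes $h\in F$: choose $f\in F\setminus\{h\}$ and give $\{f,h\}$ and $F\setminus\{f\}$ to two flights. Thus $a$ is constant. ♦

### 3.2. Circuit inequalities

Fix a flight $dk$, whose indices we omit. A *configuration* consists of a partition $\{S_0,\dots,S_p\}$ of $V$ with $p\ge1$ and $d\in S_i$, and an edge $e_j\in E(S_j)$, required or not, for each $j\ne i$.

Shrinking the sets gives a multigraph $H$ on the nodes $0,\dots,p$. Its edge set $E_H$ consists of all edges between different sets. Define
$$\Omega(H)=\{\omega\in\mathbb R^{E_H}:\ \omega(C)\le1\text{ for every circuit }C\text{ of }H\}.$$
Entries of $\omega$ may be negative. We call $\omega$ *uniform* if it is constant on each $(S_r:S_t)$. The *circuit inequality* of $\omega\in\Omega(H)$ is

$$x(E_H)-\sum_{e\in E_H}\omega_e\,q_e\ \ge\ \sum_{j\ne i}x_{e_j}.\tag{13}$$

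Taking $\omega=\frac12$ on $\delta(S_0)$ and $\omega=0$ elsewhere gives half of the $p$-connectivity inequality
$$(x+y)(\delta(S_0))+2\sum_{1\le r<t\le p}x(S_r:S_t)\ge2\sum_{j\ne i}x_{e_j}.$$
For $p=1$ this is (5).

**Proposition 3.** *Circuit inequalities are valid for MT-LARP($G$).*

**Proof.** The empty tour satisfies (13). Let a nonempty tour visit $n$ of the sets, one of which is $S_i$. The right-hand side is then at most $n-1$.

The edges of $H$ with $x_e=1$ form a connected graph on these $n$ nodes. So $x(E_H)=n-1+\rho$, where $\rho$ is the dimension of its cycle space. The edges with $q_e=1$ form an even subgraph of it, which splits into edge-disjoint circuits. These circuits are linearly independent, so there are at most $\rho$ of them. Hence $\sum\omega_eq_e\le\rho$. ♦

**Theorem 5.** *Suppose that either*

*(i) all the sets $S_j$ are solid, or*

*(ii) $G$ is a drone graph and $\omega$ is uniform.*

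*Then (13) induces a facet of MT-LARP($G$) if and only if $H$ has no cut node and $\omega$ is a vertex of $\Omega(H)$.*

**Proof.** By Theorem 1 we may work in $Q_d$.

*Necessity.* If $\omega$ is the midpoint of two different points of $\Omega(H)$, then (13) is the average of two circuit inequalities that are not proportional.

If $H$ has a cut node, it is the union of two subgraphs $H_1\ni i$ and $H_2$ that both have edges and share only that node. Merging the sets of $H_2$ into the set of the cut node gives a circuit inequality on $H_1$. Merging the sets of $H_1$, whose union contains $d$, gives one on $H_2$. Their sum is (13).

*Sufficiency.* Call a circuit $C$ *tight* if $\omega(C)=1$. Since $\omega$ is a vertex, the tight circuits span $\mathbb R^{E_H}$. In particular, every edge of $H$ lies on one. A *skeleton* is one of the following:

- a tree of non-required edges of $H$ that contains node $i$, with all its edges traversed twice;
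- a tight circuit $C$ traversed once, together with $p+1-|C|$ non-required edges, traversed twice, that connect the remaining nodes to $C$.

A skeleton extends to a tour. In each set $S_j$ that it meets, traverse all of $E_{NR}(S_j)$ and, if $j\neq i$, the edge $e_j$. Service any further edges of $E_R(S_j)$ as desired, and then correct the parities. All these tours are tight, and so is the empty tour. Let $\ell$ be constant, hence zero, on the tight tours.

*Step 1: inside the sets, $\ell$ reduces to $-\sum_{j\ne i}\lambda_jx_{e_j}$ for some numbers $\lambda_j$.*

Let $S=S_j$ and $g=uv\in E_{NR}(S)$. We show that $b_g=0$, and that $a_g=0$ unless $g=e_j$. The free choice of service then removes the coefficients of the required edges of $S$ other than $e_j$.

If $S$ is solid, apply Lemma 1 to the extension of a spanning skeleton, keeping $e_j$ traversed. Otherwise (ii) holds and $|S|\in\{2,3\}$. At most one set is a singleton and $|V|\ge5$, so some other set $S'$ has at least two vertices.

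Take a tight circuit through an edge of $(S:S')$. We may assume that its two edges at $S$ have different ends $r\ne r'$ outside $S$. This is automatic if it has at least three edges, and otherwise uniformity allows us to choose such ends in $S'$.

For $s,t\in\{u,v\}$, replace those two edges by the non-required edges $rs$ and $r't$. By uniformity, the circuit stays tight. We obtain four tight tours $w_{st}$ that agree outside $E(S)$ and the replaced edges. Inside $S$, we can take $w_{uu}$ and $w_{vv}$ equal, and obtain both $w_{uv}$ and $w_{vu}$ from them by changing only $y_g$. Then
$$0=\ell(w_{uu})+\ell(w_{vv})-\ell(w_{uv})-\ell(w_{vu})=\pm2b_g.$$

Now let $g\ne e_j$. If $|S|=3$ or $E_R(S)\neq\emptyset$, choose the tours above so that they service $E_R(S)$. One of them traverses $g$ twice, and deleting both copies leaves a tight tour. In the remaining case $E(S)=\{g\}$, so $j=i$, and two copies of $g$ alone form a tight tour. Either way $a_g+b_g=0$, so $a_g=0$.

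*Step 2: all $\lambda_j$ equal one number $\lambda$, and $a_g+b_g=\lambda$ for every non-required $g\in E_H$.*

Let $g$ join nodes $r$ and $t\ne i$. Since $H-t$ is connected and each required edge has a non-required parallel, some tree skeleton contains $r$ and avoids $t$. Adding $g$ to it gives $a_g+b_g=\lambda_t$. If also $r\ne i$, symmetry gives $\lambda_r=\lambda_t$. The claim follows because $H-i$ is connected.

*Step 3: the single traversals.*

The skeleton of a tight circuit $C$ gives $a(C)+\lambda(p+1-|C|)-\lambda p=0$. That is,
$$\sum_{e\in C}(\lambda-a_e)=\lambda=\lambda\,\omega(C).$$
The tight circuits span $\mathbb R^{E_H}$, so $a_e=\lambda(1-\omega_e)$ for all $e\in E_H$. By Step 2, $b_e=\lambda\omega_e$ for the non-required ones. Therefore
$$\ell=\lambda\Big(x(E_H)-\sum_{e\in E_H}\omega_eq_e-\sum_{j\ne i}x_{e_j}\Big).\quad ♦$$

We now give explicit vertices of $\Omega(H)$. Let $\tau$ be any tree on $\{0,\dots,p\}$. For $e\in(S_r:S_t)$, let $\tau(e)$ be the distance from $r$ to $t$ in $\tau$, and put $\omega_e=1-\tau(e)/2$. Weights of this form are known for circuit polytopes (Bauer, 1997; Bauer et al., 2002). With them, (13) becomes the *tree-connectivity inequality*

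$$\sum_{e\in E_H}\big(\tau(e)\,(x_e-y_e)+2y_e\big)\ \ge\ 2\sum_{j\ne i}x_{e_j}.\tag{14}$$

The star with center $0$ gives the $p$-connectivity inequality.

**Corollary 2.** *Inequality (14) is valid for every tree $\tau$. It induces a facet of MT-LARP($G$) in each of the following cases:*

*(a) $G$ is a drone graph;*

*(b) all the sets $S_j$ are solid, $H$ has no cut node, and $|(S_r:S_t)|\ge2$ for every edge $rt$ of $\tau$.*

**Proof.** A closed walk in a tree through $n$ different nodes has length at least $2(n-1)$. Hence $\omega(C)\le|C|-(|C|-1)=1$ for every circuit $C$, so $\omega\in\Omega(H)$.

The vector $\omega$ is uniform, and in a drone graph the last two conditions of (b) always hold. By Theorem 5, it suffices to deduce from these two conditions that $\omega$ is a vertex. Let $\eta(C)=0$ for all tight circuits $C$. We show that $\eta=0$.

Any two parallel edges with $\tau(e)=1$ form a tight circuit. If $p=1$, there are at least three such edges, so $\eta=0$.

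Let $p\ge2$. Every edge with $\tau(e)\ge2$ forms a tight circuit with any path of $H$ that joins its ends along $\tau$. As $H$ has no cut node, every edge $rt$ of $\tau$ is used by such a path. Varying the path shows that $\eta$ is constant on $(S_r:S_t)$, and a pair of parallel edges shows that the constant is zero. The longer circuits then give $\eta_e=0$ for all other edges. ♦

Part (b) contains Propositions 10 and 14 of Corberán et al. (2025), and it does not need the edges $e_j$ to be required. Part (a) removes all their conditions on drone graphs. On these graphs different trees give different facets, so each configuration gives $(p+1)^{p-1}$ of them.

Other facets of the circuit polytope can be used as well. Let $H_0$ be obtained from $H$ by keeping one edge of each parallel class. Suppose that the convex hull of the circuits of $H_0$ is full-dimensional. Then each of its facets of the form $\omega^0\chi\le1$ contains $|E(H_0)|$ linearly independent circuits, so $\omega^0$ is a vertex of $\Omega(H_0)$. Bauer (1997) studies these facets for complete graphs.

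**Corollary 3.** *Suppose that all the sets $S_j$ are solid and that $H$ has no cut node. Let $\omega^0$ be a vertex of $\Omega(H_0)$. Put $\omega=\omega^0$ on $H_0$, and give every other edge parallel to $f\in E(H_0)$ the weight $\min\{\omega^0_f,1-\omega^0_f\}$. Then (13) induces a facet of MT-LARP($G$).*

**Proof.** Any two parallel edges weigh at most 1 together, and a longer circuit weighs no more than its copy in $H_0$. So $\omega\in\Omega(H)$.

The tight circuits of $H_0$ determine the weights on $H_0$. Let $e$ be another edge, parallel to $f$. If $\omega^0_f\le\frac12$, replacing $f$ by $e$ in a tight circuit of $H_0$ gives a tight circuit. Otherwise $\{e,f\}$ is tight. In both cases $\omega_e$ is determined. Hence $\omega$ is a vertex, and Theorem 5 applies. ♦

## 4. Strength of the linear relaxation

We compare relaxations through the total cost $C=\sum_dC_d$. Let $C^*$ be its minimum over MT-LARP($G$), where the range limit is absent. We need three classical results.

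- **Splitting off** (Lovász, 1976). Let $s$ be a node of a multigraph with even degrees. The edges at $s$ can be paired so that replacing each pair $su,sv$ by $uv$, and deleting loops, preserves the edge connectivity between any two other nodes.
- **Spanning trees** (Fulkerson, 1971). A vector $\xi\ge0$ dominates a convex combination of spanning trees if, for every partition of the nodes into $n+1$ classes, the edges between classes have $\xi$-weight at least $n$.
- **One degree bound** (a case of matroid intersection; Edmonds, 1970). The spanning tree polytope stays integral when the degree of one node is bounded by an integer.

A factor of 2 is known for location routing on nodes (Carnes and Shmoys, 2011), and the use of splitting off follows Goemans and Bertsimas (1993). The point of the next theorem is that (9) supplies the cut condition on which such arguments rest, while the earlier facets do not.

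**Theorem 6.** *(a) The minimum of $C$ over the nonnegative vectors satisfying (5), (9) and $z(\mathcal D)\le P$ is at least $C^*/2$.*

*(b) Fix $P\ge2$ and $K\ge2$. On drone graphs with Euclidean costs and $D=P+1$, the ratio of $C^*$ to the minimum of $C$ subject to (3), all inequalities (6), $z\le1$ and $z(\mathcal D)\le P$ is unbounded.*

The system in (b) implies every inequality that Corberán et al. (2025) prove valid for MT-LARP($G$).

**Proof.** (a) Let $(w,z)$ be a rational minimizer, and put $W=\sum_{d,k}(x^{dk}+y^{dk})$. If $E(S)$ contains a required edge $f$, then (5) and (9) give

$$W(\delta(S))\ge2\sum_{d\notin S}\sum_kx^{dk}_f\ge2-2z(S\cap\mathcal D).\tag{15}$$

Choose a positive integer $N$ such that $NW$ and $Nz$ have even integer entries. Shrink each nontrivial component of $(V,E_R)$ to a *terminal*, and add a root $r$. Take $NW_e$ copies of each non-required edge $e$, with length $c_e$. Take also $2Nz^d$ copies of an edge $rd$, with length $c_{0d}$. Delete loops. All degrees are even, and the total length is at most $N\Lambda$, where
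$$\Lambda=\sum_{e\in E_{NR}}c_eW_e+\sum_d2c_{0d}z^d.$$
By (15), every cut separating $r$ from a terminal has at least $2N$ edges.

Split off all nodes other than $r$ and the terminals. The remaining edges represent edge-disjoint walks, and we give them the lengths of these walks. The cut condition persists, and $r$ has degree at most $2NP$.

Put $\xi=1/(2N)$ on the edges at $r$ and $\xi=1/N$ on the others. Consider a partition of the nodes into classes $X_0\ni r,X_1,\dots,X_n$. The sum $\sum_{j\ge1}|\delta(X_j)|\ge2Nn$ counts each crossing edge at $r$ once, and every other crossing edge at most twice. So the crossing edges have $\xi$-weight at least $n$. Moreover, $\xi(\delta(r))\le P$. Hence there is a spanning tree of length at most $\Lambda$ with at most $P$ edges at $r$.

The walk of each tree edge at $r$ begins with some edge $rd$. Open these points $d$. Take two copies of every non-required edge on the walks of the tree, and add $e$ and $e'$ for every $e\in E_R$. The resulting multigraph has even degrees, and each of its nontrivial components contains an open point. Remove pairs of copies from any edge that has more than two, and give each component to one flight of an open point in it.

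This is a solution of cost at most $2\Lambda+2c^s(E_R)$. By (9) with $A=\emptyset$, that is at most $2C(w,z)$.

(b) Place $P+1$ unit equilateral triangles at mutual distance at least $M$. In each triangle, one vertex is a launching point with $c_{0d}=0$, and the opposite side is required, with service cost 1. Every solution leaves some triangle without an open point, so $C^*\ge M$.

On the other hand, put $z^d=\frac12$ for all $d$. Let two flights of each point equal one half of the tour around its triangle, and let the other flights be zero. This vector satisfies the system and costs $3(P+1)$. ♦

**Remark 3.** The inequality $C\le Pt$ holds for all solutions satisfying (1), and the makespan of a solution is at most its total cost. Adding $C\le Pt$ to the system in (a) therefore gives a lower bound within a factor $2P$ of the optimal makespan without range limit. The vector in (b) satisfies (1) and $C\le Pt$ with $t=9/2$, whatever the value of $M$.

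## 5. Conclusions

For $K\ge2$, $P\ge2$ and a 3-edge connected graph of non-required edges, we have identified all the single-flight facets and all the service–location facets of MT-LARP($G$) in terms of smaller polyhedra, and lifted every $K$-RPP facet. The connectivity and $p$-connectivity inequalities turn out to be the simplest members of a class governed by the circuit polytope. Under either hypothesis of Theorem 5, the facets in this class are characterized exactly.

All our inequalities remain valid when the range limit is imposed, but the facet and gap theorems concern the polytope without it. We have not carried out computational experiments. Inequalities (9) and (11) can be added to an existing branch-and-cut algorithm with little effort, whereas separating the tree-connectivity inequalities (14) remains an open problem.
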